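# Speculative Sampling Beyond Trees: The Optimal Number of Steps When Any Subset May Be Accepted

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative sampling accepts a prefix of the reference tokens. Masked and any-order language models allow more: the verifier may accept any subset and leave the other positions masked. We determine how much this freedom is worth when every step must be lossless and the reference tokens are drawn independently. For length $n$ and vocabulary size $V$, the optimal worst-case number of steps is $\sqrt{\min(n,V)}$, up to factors polylogarithmic in $nV$. The lower bound holds for every verifier, even one that knows the whole target distribution, and it extends to mixtures of product references. For $V\ge n$, it is matched by Accelerated Speculative Sampling (ASpS) in a random order, which we show takes $O(\sqrt{n\log V})$ parallel rounds and $O(n)$ queries. For smaller vocabularies, it is matched by a new verifier that skips positions. We also prove a polynomial lower bound for decoders with bounded bias.

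## 1. Introduction

Large language models are slow to sample from because each token waits for the previous one. Speculative Sampling (SpS) (Chen et al., 2023; Leviathan et al., 2023) proposes several reference tokens at once and accepts some of them without changing the output distribution. Hu & Huang (2024) isolated the property that makes such steps composable: each step is a *sub-sampler* of the target on the tree of prefixes. Their ASpS, like the block verification of Sun et al. (2025), accepts longer prefixes than SpS. For a single reference path, the block rule is optimal among prefix verifiers (Sun et al., 2025; Thomas et al., 2026).

The remaining restriction is the tree itself, which discards everything after a rejected token. Masked models have no such constraint. Their decoders draw a token at every masked position, and then use confidence scores or a trained critic to decide which tokens stay (Chang et al., 2022; Lezama et al., 2022). These rules are generally biased. Could an ideal rule be lossless and finish in a few steps? Oracle lower bounds do not answer this question, because a trained critic may already know the target.

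In Section 2, we recall the output law of ASpS. In Section 3, we give an example where accepting subsets takes exponentially fewer steps than accepting prefixes in any order. In Section 4, we extend sub-samplers to masked sequences and state the main theorem. Sections 5 and 6 present the algorithms and lower bounds. The proofs are in the appendices.

Our contributions are the following.

- We prove that every lossless decoder needs $\widetilde\Omega(\sqrt{\min(n,V)})$ steps on an explicit target, with no limit on its computation or knowledge.
- We prove that ASpS in a random order takes $O(\sqrt{n\log V})$ steps. For large vocabularies, a tree method is therefore nearly optimal in the worst case among all subset verifiers.
- We give a lossless subset verifier that takes $\widetilde O(\sqrt V)$ steps on every target, with only polylogarithmic dependence on the length.

## 2. Background

Let $\Sigma$ be a vocabulary of size $V\ge2$, and let $P$ be a target distribution on $\Sigma^n$, with $n\ge 2$. A *state* is a string $\sigma\in(\Sigma\cup\{*\})^n$, where $*$ is the mask. We write $|\sigma|$ for the number of filled positions, and $\sigma\le\sigma'$ if $\sigma'$ is obtained by filling masks of $\sigma$.

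Let $P(\sigma)=\sum_{x\ge\sigma}P(x)$. We only consider states with $P(\sigma)>0$. The target conditioned on $\sigma$ is $P_{|\sigma}$, and its marginal at position $i$ is $P_i(\cdot|\sigma)$. A *query* returns one such marginal. Logarithms are natural, and $c,C$ denote positive absolute constants.

We use one fact about ASpS. For a target $P$ and a reference $Q$ on $\Sigma^d$, define

$$v(\varepsilon)=1,\qquad v(ya)=\min\Big\{1,\;v(y)\frac{P(a|y)}{Q(a|y)}\Big\},$$

where $\varepsilon$ is the empty string. Discard the extra token that ASpS draws after a full acceptance. Its output then copies the reference except possibly in the last token, and for $y$ of length less than $d$,

$$\Pr[\text{the output begins with }ya]=Q(y)\,v(y)\,P(a|y). \tag{1}$$

This is computed in the proof of Theorem B.10 of Hu & Huang (2024).

## 3. Preliminary

Draw independent fair bits $\theta_1,\dots,\theta_n$. Each of the $n$ positions picks an independent uniform label $j\in[n]$ and holds the token $(j,\theta_j)$. Draw the reference tokens independently from the current marginals.

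While many labels are unseen, two reference tokens with the same label and opposite bits appear after about $\sqrt n$ positions. A prefix verifier has to stop there. Reordering does not help, because the positions are exchangeable.

A subset verifier can instead scan all masked positions using Table 1. It fills each position with probability exactly $1/2$, and the token it writes has the correct conditional law.

| Label of the reference token | Action |
|---|---|
| Not in the state so far | Accept with probability $1/2$ |
| Entered the state during this step | Accept if and only if the bit agrees |
| Entered the state before this step | Accept with probability $1/2$ |

*Table 1. A lossless subset verifier.*

**Proposition 3.1.** *On this target, Table 1 samples exactly in at most $\log_2n+2$ expected steps. Consider instead any exact decoder that accepts a prefix and adds one token, in an order whose next position may depend on the reference tokens already read. For $n\ge16$, it needs at least $\sqrt n/14$ expected steps.*

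Lossless partial samples need not come from any ordering. The five states

$$000,\qquad 111,\qquad 01*,\qquad *01,\qquad 1{*}0$$

partition $\{0,1\}^3$. Reporting the one that contains a uniform string is lossless. No position is filled in all five, so no decision tree produces this partition. A lower bound for subset verifiers therefore cannot assume a tree structure.

## 4. Sub-Samplers on Masked Sequences

### 4.1. Sub-Distributions

**Definition 4.1 (Sub-distribution).** A distribution $\mu$ on states $\sigma'\ge\sigma$ is a *sub-distribution* of $P_{|\sigma}$, written $\mu\preceq P_{|\sigma}$, if

$$\sum_{\sigma'}\mu(\sigma')\,P_{|\sigma'}=P_{|\sigma}.$$

A *sub-sampler* draws from such a distribution at every state $\sigma$.

On prefixes, this agrees with the definition of Hu & Huang (2024). In general, it is the classical missing-at-random condition (Rubin, 1976; Heitjan & Rubin, 1991), which is part (b) below.

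**Lemma 4.2.** *Put $\pi(\sigma')=\mu(\sigma')/P_{|\sigma}(\sigma')$. The following are equivalent.*

*(a) $\mu\preceq P_{|\sigma}$.*

*(b) $\sum_{\sigma'\le x}\pi(\sigma')=1$ for every $x$ in the support of $P_{|\sigma}$.*

*(c) $\sum_{\sigma'}\pi(\sigma')P'(\sigma')=1$ for every distribution $P'$ supported within that support.*

### 4.2. The Optimal Number of Steps

**Definition 4.3 (Decoder).** A *decoder* produces states $\sigma_0\le\sigma_1\le\cdots$, starting from the fully masked state. Let $\mathcal F_t$ be the history it retains after step $t$, including these states. Step $t+1$ has two parts.

1. Draw a reference string $Y$ whose coordinates are independent given $\mathcal F_t$.
2. Choose $\sigma_{t+1}$ so that all but at most one of the newly filled positions agree with $Y$. The exception is called a *correction*.

The decoder is *lossless* if, given $\mathcal F_t$, the law of $\sigma_{t+1}$ is a sub-distribution of $P_{|\sigma_t}$. It is *self-drafting* if $Y_i\sim P_i(\cdot|\sigma_t)$. Let $T$ be the first step after which no mask remains.

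For a lossless decoder, $P_{|\sigma_t}$ is a bounded martingale. Its output therefore has law $P$ whenever $T$ is almost surely finite. Define

$$T^*(n,V)=\sup_P\ \inf_{\text{lossless decoders}}\ \mathbb E[T],$$

where the decoder may depend on $P$ arbitrarily.

**Theorem 4.4 (Main theorem).** *With $N=\min(n,V)$,*

$$\frac{c\,\sqrt N}{\log^{3/2}N}\ \le\ T^*(n,V)\ \le\ C\min\Big\{\sqrt{n\log V},\ \sqrt{V\log(nV)}\,\log n\Big\}.$$

*Both upper bounds are attained by self-drafting decoders.*

The theorem follows from Theorems 5.1, 5.2 and 6.1.

## 5. Two Nearly Optimal Sub-Samplers

### 5.1. ASpS in a Random Order

Fix a block length $d$. At a state with $m\ge2$ masks, put the masked positions in a fresh uniformly random order. Draw the first $\min(d,m-1)$ of them independently from their marginals, and apply ASpS along this order. When one mask remains, fill it directly.

**Theorem 5.1.** *This decoder is lossless. If $\bar h\le\log V$ is the average entropy of the $n$ marginals of $P$, then*

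$$\mathbb E[T]\le 1+2\lceil n/d\rceil+12\,d\,\bar h.$$

*With $d=\lceil\sqrt{n/\log V}\rceil$, it uses $O(\sqrt{n\log V})$ parallel rounds of queries and $O(n)$ queries in expectation.*

### 5.2. Skipping Positions

The second verifier generalizes Table 1. When a conditional has moved away from its reference, the verifier lowers the probability of filling that position and continues.

**Algorithm 1** Skipping verifier, with $\delta=1/(4n^2V)$

1. For every masked $i$, set $Q_i=P_i(\cdot|\sigma)$ and draw $Y_i\sim Q_i$ independently. Set $\sigma'=\sigma$.
2. Visit the masked positions $i$ from left to right.
   - Compute
   $$p=P_i(\cdot|\sigma'),\qquad r=\max_a\frac{p(a)+\delta}{Q_i(a)+\delta},\qquad e(a)=\Big(\frac{p(a)}r-Q_i(a)\Big)_+.$$
   - With probability $\min\{1,\,p(Y_i)/(rQ_i(Y_i))\}$, write $Y_i$ into $\sigma'$.
   - Otherwise, with probability $\|e\|_1/(\|e\|_1+1-1/r)$, write a correction drawn proportionally to $e$ and end the scan.
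   - In the remaining case, leave $i$ masked.
3. Output $\sigma'$.

**Theorem 5.2.** *Iterating Algorithm 1 gives a lossless decoder with*

$$\mathbb E[T]\le C\sqrt{V\log(nV)}\,\log n.$$

This theorem counts drafting steps. The scan queries the target sequentially, so it does not give a latency bound. In general it cannot, since even binary targets require $\widetilde\Omega(n^{1/3})$ rounds of polynomially many queries (Anari et al., 2024).

## 6. Lower Bounds

### 6.1. Lossless Decoders

We prove the lower bound for a larger class than Definition 4.3. It includes references with a shared latent variable, as in Karimi et al. (2026).

**Theorem 6.1.** *Let $M,w\ge1$ and $N=\min(n,V)$. Allow the reference in each step to be any mixture of $M$ product distributions, and allow $w$ corrections per step. There is a target on which every lossless decoder satisfies, with probability at least $1/2$,*

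$$T\ \ge\ \frac{c}{\log N}\sqrt{\frac{N}{w+\log(MN)}}.$$

In the hard target, each token carries a random label and one evaluation of that label's hidden polynomial. The degrees are also hidden. At every stage, a few polynomials are one evaluation away from being determined, and the reference contains few new tokens consistent with them. Lemma 4.2(c) forces the verifier to accept such tokens at their natural frequency, which limits how many tokens it can accept in total.

### 6.2. Biased Decoders

Theorem 6.1 relies on exact losslessness at each step. A polynomial bound survives without it. For any decoder that terminates with output $X$, define the *mismatch*

$$\ell_t=\log\frac{\Pr(X\mid\sigma_t)}{P_{|\sigma_t}(X)},$$

where the numerator is the decoder's own conditional probability of its output. We set $\sigma_t=\sigma_T$ for $t>T$. The quantity $\ell_0$ measures the error in the output law. Lossless decoders have $\ell_t=0$ for all $t$.

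**Theorem 6.2.** *For every $b\ge0$, there is a target with $V\le2n^4$ such that every self-drafting decoder satisfies, with probability at least $1-1/n$,*

$$T>c\Big(\frac n{b+\log n}\Big)^{1/3}\qquad\text{or}\qquad \ell_t>b\ \text{ for some }t.$$

In particular, polylogarithmically many steps on all targets are impossible with mismatch at most $n^{0.99}$.

## 7. Related Works

### 7.1. Speculative and Parallel Sampling

Guo & Ermon (2025) and Campbell et al. (2025) apply speculative sampling to any-order and masked models by verifying a prefix along an order. Soen et al. (2026) apply block verification to diffusion samplers.

The closest quantitative results concern the conditional-marginal oracle. Anari et al. (2024) proved an upper bound of $\widetilde O(n^{2/3})$ rounds and a lower bound of $\widetilde\Omega(n^{1/3})$. Anari et al. (2025) reached $\widetilde O(\sqrt n)$ by recursive rejection sampling on blocks. Theorem 5.1 borrows their random order and self-drafting, together with the entropy argument known as the pinning lemma (Raghavendra & Tan, 2012). It removes the recursion and the logarithmic factors in $n$.

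The oracle lower bound hides the target from the algorithm, whereas ours reveal it. The use of codes with staggered dimensions in Theorem 6.2 follows the hard instance of Anari et al. (2024). Analyses of unmasking schedules, such as those of Feng et al. (2025) and Li & Cai (2025), choose positions before their values are drawn.

### 7.2. Missing Data

Lemma 4.2 is a standard fact about coarsening at random (Gill et al., 1997). The existence of missing-at-random mechanisms with no sequential description is also known (Robins & Gill, 1997). The new question here is how many tokens such a mechanism can reveal when it must copy them from an independent reference.

## 8. Conclusion

Lossless decoding from independent reference tokens takes $\widetilde\Theta(\sqrt{\min(n,V)})$ steps in the worst case. Accepting subsets can reduce the number of steps exponentially on particular targets. For large vocabularies, it improves the worst case of ASpS by at most polylogarithmic factors.

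The logarithmic factors remain open, and we have no matching upper bound for Theorem 6.2. Our lower bounds also do not cover decoders that erase tokens accepted in earlier steps.

## Impact Statement

This work is theoretical. Its lower bounds use constructed distributions and do not predict performance on natural text.

## A. Sub-Samplers on Masked Sequences

*Proof of Lemma 4.2.* For every $x$,

$$\sum_{\sigma'}\mu(\sigma')P_{|\sigma'}(x)=P_{|\sigma}(x)\sum_{\sigma'\le x}\pi(\sigma').$$

This shows that (a) and (b) are equivalent. Averaging (b) over $x\sim P'$ gives (c). Taking point masses in (c) gives (b). □

We will use the following observation twice.

**Lemma A.1.** *Fix a state $\sigma$, a masked position $i$ and $\lambda\in[0,1]$. Write each token $a$ at $i$ with probability $\lambda P_i(a|\sigma)$, and otherwise change nothing. The resulting state $\sigma'$ satisfies $\mathbb E[P_{|\sigma'}]=P_{|\sigma}$.*

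*Proof.* By the law of total probability, the expectation is $\lambda P_{|\sigma}+(1-\lambda)P_{|\sigma}$. □

*Proof of Proposition 3.1.* In the three rows of Table 1, a token consistent with the current state has reference probability $\frac1{2n},\frac1{2n},\frac1n$, respectively. Its conditional target probability is $\frac1{2n},\frac1n,\frac1n$. Hence Lemma A.1 applies at each visit with $\lambda=1/2$, and

$$\mathbb E[T]\le\sum_{t\ge0}\min(1,n2^{-t})\le\log_2n+2.$$

Now consider a prefix verifier at a state with $|\sigma|\le n/2$. The reference tokens are i.i.d., and they remain so when read in an adaptive order. Until $\lceil\sqrt n\rceil$ new labels have appeared, each token has a new label with probability at least $1/4$. After that, each token contradicts an earlier one with probability at least $1/(2\sqrt n)$.

The first contradiction therefore occurs at expected index at most $4\lceil\sqrt n\rceil+2\sqrt n\le7\sqrt n$. This index bounds the number of tokens written in the step. Summing over the steps that start with $|\sigma|\le n/2$ gives $n/2\le7\sqrt n\,\mathbb E[T]$. □

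## B. Upper Bounds

### B.1. ASpS in a Random Order

*Proof of Theorem 5.1.* Fix a state $\sigma$ with $m\ge2$ masks. Let $i_1,\dots,i_m$ be the random order, and put $d'=\min(d,m-1)$. Draw $X\sim P_{|\sigma}$ independently of the order. Let $\sigma^l$ extend $\sigma$ by the values of $X$ at $i_1,\dots,i_l$, and define

$$\Lambda_l=\prod_{k=1}^{l}\frac{P_{i_k}(X_{i_k}|\sigma^{k-1})}{P_{i_k}(X_{i_k}|\sigma)},\qquad\Lambda_0=1.$$

**The output is a stopped target path.** By induction, the weight $v$ of the first $l$ tokens equals $\Lambda_l/\max_{k\le l}\Lambda_k$. Take an independent uniform $U\in(0,1)$, and set

$$\tau=\min\big(d',\ \inf\{l:\Lambda_l>1/U\}\big).$$

For $l<d'$, the probability of $\tau>l$ given $X$ and the order is $1/\max_{k\le l}\Lambda_k$. Comparing with (1), the output of ASpS has the law of $\sigma^\tau$. Since $\tau$ is a bounded stopping time, the step is lossless.

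**A short step has a large likelihood ratio.** If $U\le1/2$ and $\tau<d'$, then $\Lambda_\tau>2$. The function $\log z+1/z-1$ is nonnegative, and it exceeds $1/6$ for $z>2$. Also $\mathbb E[1/\Lambda_\tau]\le1$, because $1/\Lambda_l$ is a supermartingale. Therefore

$$\tfrac12\le\Pr[\tau=d']+6\,\mathbb E[\log\Lambda_\tau]. \tag{2}$$

**A large likelihood ratio costs entropy.** Let $h(\sigma)$ be the average entropy of the marginals at the masked positions. For $l\le d'$, put $p_l=P_{i_m}(\cdot|\sigma^l)$.

Given $U$ and the first $l$ positions and values, both $i_{l+1}$ and $i_m$ are uniform among the remaining positions. Hence

$$\mathbb E[\log\Lambda_\tau]=\sum_{l<d'}\mathbb E\big[\mathbf 1_{l<\tau}\,\mathrm{KL}(p_l\|p_0)\big].$$

Given the whole order, $p_l$ is a martingale, so $\mathrm{KL}(p_l\|p_0)$ is a nonnegative submartingale. Each summand is thus at most

$$\mathbb E\,\mathrm{KL}(p_\tau\|p_0)=\mathbb E H(p_0)-\mathbb E H(p_\tau)=h(\sigma)-\mathbb E\,h(\sigma^\tau),$$

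where $H$ denotes entropy. Substituting in (2),

$$1\le2\Pr[\tau=d']+12d\,\big(h(\sigma)-\mathbb E\,h(\sigma^\tau)\big).$$

Sum this inequality over the steps. At most $\lceil n/d\rceil$ steps have $\tau=d'$, and the entropy terms telescope to at most $\bar h$. The last mask costs one more step. This proves the bound on $\mathbb E[T]$.

Each step uses two rounds of at most $d$ queries, one for drafting and one for verification. The stated choice of $d$ gives the remaining claims when $\log V\le n$. Otherwise $d=1$, and they follow from $T\le n$. □

### B.2. Skipping Positions

*Proof of Theorem 5.2.* We have $r\ge1$, since both $p$ and $Q_i$ sum to one. The token $Y_i$ is independent of the earlier part of the scan, and it is rejected with probability $1-1/r+\|e\|_1$. Thus a visit writes $a$ with probability

$$\min\{Q_i(a),\,p(a)/r\}+e(a)=p(a)/r.$$

By Lemma A.1, $P_{|\sigma'}$ is a martingale throughout the scan. Optional stopping shows that the step is lossless.

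For the step count, consider first the variant that continues scanning after a correction. The first masked position has $r=1$ and is always filled, so a run has at most $n^2$ visits. Since $e(a)\le\delta$, the probability of any correction in the run is at most $n^2V\delta=1/4$.

Start this variant at any state and fix a masked position $i$. Let $\tau$ be the step that fills it, and let $r_t$ be the value of $r$ at its visit in step $t$. That visit fills $i$ with probability $1/r_t$, so

$$\mathbb E\sum_{t\le\tau}\frac1{r_t}=1. \tag{3}$$

The marginal $p$ at position $i$ is a martingale over the whole run. The function

$$\phi(p)=\sum_a\log(p(a)+\delta)$$

is concave, and its range has length at most $B=V\log(1+1/\delta)$.

In a step $t\le\tau$, put $u_a=(p(a)+\delta)/(Q_i(a)+\delta)$ at the moment $i$ is visited. Given the state at the start of the step, $\mathbb E u_a=1$. The expected drop of $\phi$ up to this visit is therefore

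$$\mathbb E\sum_a(u_a-1-\log u_a)\ \ge\ \mathbb E[r_t-1-\log r_t]\ \ge\ \mathbb E[r_t/2-1].$$

Its expected drop during the rest of the step is nonnegative. Summing over steps gives

$$\mathbb E\sum_{t\le\tau}r_t\le2B+2\,\mathbb E\tau. \tag{4}$$

By Cauchy–Schwarz, (3) and (4) imply $(\mathbb E\tau)^2\le2B+2\mathbb E\tau$. Hence $\mathbb E\tau\le2+\sqrt{2B}$.

From any state, position $i$ is therefore filled within $s=\lceil4+2\sqrt{2B}\rceil$ steps with probability at least $1/2$. By the Markov property and a union bound, the variant finishes within $s\lceil\log_2(4n)\rceil$ steps with probability at least $3/4$.

Algorithm 1 coincides with the variant when no correction occurs. So it finishes within that many steps with probability at least $1/2$, from any state. Thus $\mathbb E[T]\le2s\lceil\log_2(4n)\rceil$. □

## C. Lower Bounds

### C.1. Lossless Decoders

We use two Chernoff bounds for a sum $Z$ of independent indicators:

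$$\mathbb EZ\ge\mu\ \Rightarrow\ \Pr[Z\le2\mu/3]\le e^{-\mu/18},\qquad \mathbb EZ\le\mu\ \Rightarrow\ \Pr[Z\ge2\mu]\le e^{-\mu/3}.$$

*Proof of Theorem 6.1.* Set

$$L=16\lceil w+12\log(MN)\rceil,\qquad u=6+\lceil2\log_2N\rceil.$$

Then $e^{-L/96}\le(MN)^{-2}$. If $N<16L$, the claim follows from $T\ge1$ for small $c$. Otherwise, let $q\ge4$ be the largest power of two with $Lq^2\le N$. Put $R=Lq$ and $n_0=Rq/16$.

**The target.** Use $n_0$ of the positions, and make all others constant. Assign each used position $i$ a point $z_i\in\mathbb F_q$, with exactly $R/16$ positions per point.

Independently for each label $j\in[R]$, draw $D_j$ uniformly from $\{1,\dots,q\}$. Then draw a uniform polynomial $f_j$ over $\mathbb F_q$ of degree less than $D_j$. Write $\Theta=(D_j,f_j)_{j\in[R]}$. Each used position picks an independent uniform label $j_i$ and holds

$$X_i=\big(j_i,\,f_{j_i}(z_i)\big).$$

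This needs $Rq\le V$ tokens. Let $P$ be the law of $X$. From now on, only used positions are counted.

We show that any fixed step fills at least $m=320\,qLu$ positions with probability at most $6/N$.

**Attaching the hidden variables.** Let the step go from $\sigma$ to $\sigma'$, with history $\mathcal F$. After the step, draw $(\Theta,X)$ from the above model conditioned on $X\ge\sigma'$. With $\pi$ as in Lemma 4.2,

$$\Pr[\sigma',\Theta,X\mid\mathcal F]=\Pr\nolimits_{\rm model}[\Theta,X\mid X\ge\sigma]\ \pi(\sigma')\,\mathbf 1_{\sigma'\le X}. \tag{5}$$

By Lemma 4.2(b), the law of $(\Theta,X)$ given $\mathcal F$ is the model conditioned on $\sigma$. Since $\mathbb E[P_{|\sigma}]=P$, its unconditional law is the model itself. It may be correlated with the reference. The union bound below does not require independence.

**Polynomials that are almost determined.** Let $A_j$ be the set of points at which $\sigma$ reveals $f_j$, and let $a_j=|A_j|$. Call $j$ *fresh* at $z$ if $z\notin A_j$. Define

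$$G=\{j:\ a_j<q/2,\ D_j>a_j\},\qquad J=\{j\in G:\ D_j=a_j+1\}.$$

By Hoeffding's inequality, at least $3R/8$ labels have $D_j>q/2$, except with probability $e^{-R/32}$. Since $\sum_ja_j\le n_0$, at most $R/8$ labels have $a_j\ge q/2$. Thus, except with probability $1/N$,

$$|G|\ge R/4. \tag{6}$$

Given $\mathcal F$, the pairs $(D_j,f_j)$ are independent. For every $D\ge a_j$, a uniform polynomial of degree less than $D$ matches the revealed values with probability $q^{-a_j}$. So, given also $G$, the variables $D_j$ for $j\in G$ are independent and uniform on $\{a_j+1,\dots,q\}$. Each $j\in G$ therefore lies in $J$ independently, with probability between $1/q$ and $2/q$.

At any point, at most $R/16$ labels are not fresh. Under (6), the expected number of labels of $J$ fresh at that point is at least $3L/16$. The expected size of $J$ is at most $2L$. By the Chernoff bounds, except with further probability $qe^{-L/96}+e^{-2L/3}\le2/N$,

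$$|J|\le4L,\quad\text{and at least }L/8\text{ labels of }J\text{ are fresh at every point.} \tag{7}$$

**The reference has few tokens for these polynomials.** For each $j$ with $a_j<q/2$, let $F_j$ be the set of $q$ polynomials of degree at most $a_j$ that match the revealed values. Two distinct members of $F_j$ differ at every point outside $A_j$. Given $j\in J$, the polynomial $f_j$ is uniform on $F_j$.

For $f\in F_j$, say that $Y_i$ *supports* $(j,f)$ if $j$ is fresh at $z_i$ and $Y_i=(j,f(z_i))$. Each reference token supports at most one pair.

For a fixed component of the reference mixture, call a pair *heavy* if its expected number of supporting tokens exceeds $4$. There are at most $n_0/4$ heavy pairs. Given $\mathcal F$ and $G$, a particular pair $(j,f)$ satisfies $j\in J$ and $f_j=f$ with probability at most $2/q^2$.

The number of $j\in J$ with $(j,f_j)$ heavy is therefore a sum of independent indicators, with mean at most $n_0/(2q^2)=L/32$. Except with probability $Me^{-L/96}\le1/N$,

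$$\text{for every component, at most }L/16\text{ labels }j\in J\text{ have }(j,f_j)\text{ heavy.} \tag{8}$$

Next, condition only on $\mathcal F$ and the component actually used. The number $S$ of tokens supporting a given non-heavy pair satisfies $\mathbb E\,2^S\le e^4$. There are at most $Rq\le N$ pairs. Except with probability $Ne^42^{-u}\le1/N$,

$$\text{every non-heavy pair has at most }u\text{ supporting tokens.} \tag{9}$$

Call a set $K\subseteq J$ *covering* if at least $L/16$ of its labels are fresh at every point. Let $Z_K$ count the newly filled positions $i$ whose label lies in $K$ and is fresh at $z_i$.

Suppose that (7)–(9) hold. Let $K$ consist of the $j\in J$ for which $(j,f_j)$ is not heavy in the component used. This set is covering. Since $\sigma'\le X$, each token counted by $Z_K$ is either a correction or supports some $(j,f_j)$ with $j\in K$. Hence, except with total probability $5/N$, we have $|J|\le4L$ and

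$$Z_K\le4Lu+w\le5Lu\quad\text{for some covering }K. \tag{10}$$

**A lossless verifier cannot avoid these labels.** Condition only on $\mathcal F$ and $\Theta$. This determines $J$. Fix a covering set $K$.

The conditional law $P_\Theta$ of $X$ is a product distribution on the masked positions. By (5), the state $\sigma'$ has conditional probability $\pi(\sigma')P_\Theta(\sigma')$.

At a masked position $i$, let $p_i$ be the probability of a label that lies in $K$ and is fresh at $z_i$. Then $p_i\ge L/(16R)=1/(16q)$. Form a product distribution $P'$ by halving the weights of these tokens at every masked position and renormalizing. It has the same support as $P_\Theta$. If the step fills $m'$ positions, then

$$\frac{P'(\sigma')}{P_\Theta(\sigma')}=2^{-Z_K}\prod_{i\text{ newly filled}}(1-p_i/2)^{-1}\ \ge\ 2^{-Z_K}e^{m'/(32q)}.$$

By Lemma 4.2(c), this ratio has conditional expectation one. Markov's inequality gives

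$$\Pr[m'\ge m,\ Z_K\le5Lu\mid\mathcal F,\Theta]\le2^{5Lu}e^{-10Lu}.$$

When $|J|\le4L$, there are at most $2^{4L}$ choices of $K$. Together with (10), this yields

$$\Pr[m'\ge m]\le5/N+2^{9Lu}e^{-10Lu}\le6/N.$$

**Counting steps.** Except with probability $6q/N\le1/2$, each of the first $q$ steps fills fewer than $m$ positions. Since $n_0/m<q$, this implies

$$T\ge\frac{n_0}m=\frac q{5120\,u}.$$

Finally, $q>\frac12\sqrt{N/L}$, which proves the theorem. □

### C.2. Biased Decoders

*Proof of Theorem 6.2.* Set

$$R=\Big\lfloor\Big(\frac n{12(b+4\log n)}\Big)^{1/3}\Big\rfloor.$$

If $R<20$, the claim is trivial for small $c$. Otherwise, put $\Delta=\lceil n/R^2\rceil$. Take a field of size $q\in[n^3,2n^3]$ and distinct points $z_1,\dots,z_n$ in it.

For each $j\in[R]$, independently draw a uniform polynomial $f_j$ of degree less than $j\Delta$. Position $i$ picks an independent uniform label $j_i$ and holds $(j_i,f_{j_i}(z_i))$. The vocabulary has size $Rq\le2n^4$.

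Let $a_j(\sigma)$ be the number of tokens with label $j$ in $\sigma$. Call $\sigma$ *balanced* if

$$\big|a_j(\sigma)-|\sigma|/R\big|\le\Delta\qquad\text{for all }j.$$

**Small mismatch forces balance.** Under $P_{|\sigma}$, the labels at masked positions are independent and uniform. Let $B_t$ be the event that, among the positions masked in $\sigma_t$, the count of some label in $X$ differs from $(n-|\sigma_t|)/R$ by more than $\Delta/2$. By the definition of $\ell_t$ and Bernstein's inequality,

$$\Pr[B_t,\ \ell_t\le b]\le e^b\cdot2R\exp\Big(-\frac{\Delta^2R}{12n}\Big)\le\frac{2R}{n^4}.$$

If neither $B_0$ nor $B_t$ occurs, subtracting the two counts shows that $\sigma_t$ is balanced.

**Steps between balanced states are short.** Suppose that $\sigma$ is balanced and has at least $10R\Delta$ masks. Put $s=|\sigma|/R$ and $j=\lfloor s/\Delta\rfloor+2$. Then $j\le R$ and

$$1\le j\Delta-a_j(\sigma)\le3\Delta.$$

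So at most $q^{3\Delta}$ candidates for $f_j$ match $\sigma$. Moreover, the value of $f_j$ at each masked position is conditionally uniform. The probability that some candidate agrees with $7\Delta$ of the independent reference tokens is thus at most

$$q^{3\Delta}\,n^{7\Delta}\,q^{-7\Delta}\le n^{-5}.$$

If the next state is balanced and has at least $10R\Delta$ new tokens, then at least $8\Delta$ of them have label $j$. At least $7\Delta$ of these come from the reference, and all agree with one candidate. Such a step therefore has probability at most $n^{-5}$.

Take a union bound over $t\le R$. The total failure probability is at most $(R+1)(2Rn^{-4}+n^{-5})\le1/n$. Outside this event, either $\ell_t>b$ for some $t$, or each of the first $R$ steps fills fewer than $10R\Delta\le20n/R$ positions. In the second case, $T>R/20$. □
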